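# Orthant-Wise Algorithms Cannot Match Accelerated Proximal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthant-wise algorithms train $L_1$-regularized models by aligning a quasi-Newton direction with the signs of the pseudo-gradient. We prove that this alignment forfeits the optimal convergence rate, whatever curvature information is used. The result covers every deterministic method that multiplies the pseudo-gradient by a diagonal matrix, even one chosen adaptively from all previous gradients and Hessians. On smooth convex losses, every such method with monotone backtracking, including OWL-QN, has worst-case error $\Omega(T^{-5/3})$ after $T$ trials. Without line search, no such method guarantees error $O(t^{-\alpha})$ at every iteration with $\alpha>5/3$. Even if the horizon is known and the objective may increase arbitrarily, the best iterate has worst-case error $\Omega((\log T)^{2/5}/T^2)$. In contrast, FISTA guarantees $O(1/t^2)$ at every iteration.

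## Introduction

Proximal algorithms are the standard solvers for $L_1$-regularized models. Their accelerated version, FISTA (Beck and Teboulle 2009), converges at the rate $O(1/t^2)$, which is optimal in high dimension (Nemirovski and Yudin 1983). Adding curvature to them is expensive, because the proximal problem in a non-diagonal metric has no closed form.

Orthant-wise algorithms avoid this subproblem. OWL-QN (Andrew and Gao 2007) computes an L-BFGS direction and deletes each element whose sign differs from that of the pseudo-gradient. Gong and Ye (2015) added proximal steps to guarantee convergence. Wangni (2017) combined the alignment with variance reduction and proposed it as a replacement for proximal algorithms. This raises a basic question: can a good enough direction, once aligned, match the best proximal rate?

The question extends beyond sparse models. An aligned step is a gradient step with a separate adaptive stepsize for each coordinate. AdaGrad (Duchi, Hazan, and Singer 2011) and sign descent have this form. So do cautious optimizers (Liang et al. 2024), which apply the same mask to a momentum direction.

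Stepsizes alone do give some acceleration. Silver stepsizes attain $O(T^{-1.27})$ (Altschuler and Parrilo 2025), also for proximal gradient descent (Bok and Altschuler 2025). Ma and Chen (2026) proved that predetermined scalar schedules cannot attain $O(T^{-2})$, and Ye and Liu (2026) and Jung, Cho, and Yun (2026) strengthened the bound. Those constructions use the entire schedule in advance, so they do not apply to adaptive rules, line searches or coordinate-wise stepsizes. To our knowledge, the best lower bound for adaptive coordinate-wise stepsizes was the classical $\Omega(T^{-2})$.

In this paper, we answer the question negatively. Momentum keeps a coordinate moving after its partial derivative has vanished, while an aligned algorithm must wait for the derivative to return. We construct losses that impose this wait on the same coordinates many times, at little cost in the distance to the solution.

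## Preliminaries

We study
$$P(x)=F(x)+\lambda\|x\|_1,\qquad Q(x)=P(x)-\min P,\qquad x\in\mathbb R^D,$$
with any fixed $\lambda\ge0$, starting from $x_0=0$.

**Assumption 1.** $F$ is convex with $L$-Lipschitz gradient, and $P$ has a minimizer of Euclidean norm at most $R$.

The pseudo-gradient $\Diamond F(x)$ is the element of $\partial P(x)$ with least norm.

**Definition 2.** An *aligned algorithm* is deterministic and knows $D,L,R,\lambda$. At each iterate it receives the germ of $F$, that is, its behaviour in an arbitrarily small neighbourhood. This includes every derivative that exists there. Its steps satisfy
$$\Diamond_iF(x_{t-1})=0\ \Longrightarrow\ x_{t,i}=x_{t-1,i}.\tag{1}$$
Equivalently, $x_t=x_{t-1}-\Lambda_t\Diamond F(x_{t-1})$ for an arbitrary diagonal matrix $\Lambda_t$.

**Definition 3.** In round $t$, an *aligned backtracking algorithm* instead proposes a point $x'$ satisfying (1) and a threshold $\tau\le P(x_{t-1})$. If $P(x')\le\tau$, then $x_t=x'$ and it receives the germ there. Otherwise $x_t=x_{t-1}$, and it learns only that the test failed.

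**Remark 1.** The OWL-QN direction $\pi(H_t\Diamond F;\Diamond F)$ vanishes wherever $\Diamond F$ does. Hence OWL-QN with Armijo backtracking satisfies Definition 3 for any $H_t$ computed from the past, including an exact inverse Hessian. Proximal gradient steps in any diagonal metric also satisfy (1). Stochastic variants whose only randomness is data sampling are covered by taking all component losses equal. For $\lambda>0$, the extra shrinkage in OPDA (Wangni 2017) can violate (1), so our results concern its alignment step and do not cover that complete algorithm.

## The Proposed Construction

We use a resisting oracle built from staggered affine functions (Nemirovski and Yudin 1983) and smooth it by a Moreau envelope, in the spirit of Guzmán and Nemirovski (2015). Condition (1) resembles the zero-respecting condition of Carmon et al. (2020), which constrains a coordinate only until its first activation. Penalizing a long step by a new convex piece also appears in the stepsize lower bounds cited above. The new ingredient is the repeated nesting of the gates defined below.

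Fix $T$ and a large integer $M\ge10(T+1)$. Let $n$ be the least multiple of $100T$ with $n\ge M^{10(T+1)}$, and let $D=2n$. The construction works for every $\lambda\ge0$, so by rescaling we may take
$$L=1,\qquad R=7M\sqrt n,\qquad\text{which gives}\qquad nM=\frac{LR^2}{49M}.\tag{2}$$

The first $n$ coordinates are *primary* and the others are *auxiliary*. Primary coordinate $i$ has the *position*
$$\xi_i(x)=x_i+b_i,\qquad b_i=(i-1)M/n,$$
and a concave piecewise affine *score* $s_i$, initially $s_i=\xi_i$. We maintain
$$V(x)=\min\{3M,s_1(x),\dots,s_n(x)\},\qquad \Phi(x)=-nV(x)+\sum_q\max\{0,q(x)\},$$
where $q$ ranges over an initially empty list of affine *walls*. The loss is
$$F(x)=f(x)-\lambda\mathbf 1^\top x,\qquad f(x)=\min_y\Big\{\Phi(y)+\tfrac12\|y-x\|^2\Big\}.$$
Thus $F$ is convex and $1$-smooth, and $P\ge f$ with equality when $x\ge0$. Moreover,
$$x_i\ge0\ \text{ and }\ \nabla_if(x)=0\quad\Longrightarrow\quad\Diamond_iF(x)=0.\tag{3}$$

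In each round the adversary sees the proposed point, modifies $\Phi$, and then answers. Round $0$ is the answer at $x_0$.

**Weights.** Let $y_t=x_t-\nabla f(x_t)$ be the proximal point, so $\nabla f(x_t)\in\partial\Phi(y_t)$. The contribution of $-nV$ to $y_t-x_t$ is a nonnegative combination, with total weight $n$, of the gradients of the affine pieces of $V$ active at $y_t$. Fix one such combination, and let $p_i$ be the total weight on pieces of $s_i$. Then
$$\sum_ip_i\le n,\qquad p_i>0\ \Longrightarrow\ s_i(y_t)=V(y_t).\tag{4}$$
After a rejected trial we keep the previous weights.

**Records and strides.** Before round $t$, the *record* of coordinate $i$ and its *stride* at the proposed point $x'$ are the integers
$$r_i=1+\Big\lfloor\max\{b_i,\ \xi_i(y_0),\dots,\xi_i(y_{t-1})\}\Big\rfloor,\qquad d_i=\big(\lfloor\xi_i(x')\rfloor-r_i\big)_+.$$
When we sum strides over rounds, rejected proposals are excluded. A primary coordinate is *live* until we *retire* it. Gates and walls are placed only on live coordinates with positive stride.

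**Gates.** A *batch* is a set of $mk$ such coordinates that have the same $\lfloor b_i\rfloor$, have the same record $r$, and have belonged to exactly the same groups so far. We divide it into groups $G_0,\dots,G_{k-1}$ of size $m$. Each group receives an unused auxiliary coordinate $w$. For $i\in G_j$, we replace the argument $\xi_i$ of $s_i$ by
$$u_i=\min\{\xi_i,\ \ell_i(\xi_i)+w/\sqrt m\}.\tag{5}$$
There are two kinds of gate.

- A *bend* requires a common stride $d$ and has a parameter $\theta\in(0,1/2]$. It uses
$$\ell_i(\xi)=\xi-\theta(\xi-r)+2j,\qquad k=\lfloor\theta d/2\rfloor+1.$$
- A *reversal* has a length $a$, with $0<a\le d_i$ throughout the batch. It uses
$$\ell_i(\xi)=r-a+2j-(\xi-\xi_i(x')),\qquad k=\lfloor a/4\rfloor+1.$$
We put $\theta=2$ and retire its coordinates.

In both cases $\ell_i$ has slope $1-\theta$, and
$$\ell_i(\xi)>\xi\quad\text{for }\xi<r,\tag{6}$$
$$v+2j\le\ell_i(\xi_i(x'))\le\min\{v+2j+1,\ \xi_i(x')\}.\tag{7}$$
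Here $v=r+(1-\theta)d$ for a bend and $v=r-a$ for a reversal.

To form batches, we sort the selected coordinates by group history, $\lfloor b_i\rfloor$, record, kind of gate and, for bends, stride. From each cell we retire fewer than $k$ leftover coordinates, so that $k$ divides its size. In every use below, these data determine the gate parameters, and the records, bend strides and values of $k$ involved are at most $M^2$. The number of histories therefore grows by a factor of at most $M^7$ per round. In total there are at most $M^{7T+2}\le n/100$ groups and at most that many leftovers. In particular, the auxiliary coordinates suffice.

The score of a live coordinate is a composition of bends. It is therefore strictly increasing and $1$-Lipschitz in $\xi_i$. Every gate returns at most its input, so $s_i\le\xi_i$ for all $i$.

**Walls.** Let $y'$ be the proximal point of the proposal $x'$ under the current $\Phi$. For a set $A$ of live coordinates with positive stride, put $\delta_i=\xi_i(y')-r_i$. The wall on $A$ is
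$$q(x)=\tfrac12\sum_{i\in A}\delta_i(\xi_i(x)-r_i)-\tfrac12\|\delta_A\|\,w,$$
where $w$ is an unused auxiliary coordinate. We retire $A$.

A live coordinate occurs in no wall, so
$$0\le\xi_i(y_t)-\xi_i(x_t)\le p_i.\tag{8}$$
The lower inequality also holds at $x'$ and gives $\delta_i\ge d_i$. By (8), a live coordinate can have positive stride only if the proposal moves it.

**Sleeping groups.** A group is *asleep* from its creation until one of its members receives positive weight, at which point it *wakes*. By (1) and (3), neither its members nor its auxiliary coordinate can move while it sleeps. Its members therefore receive no further gate or wall during that time. In particular, sleeping groups are pairwise disjoint.

**Remark 2.** Each coordinate must travel a distance of order $M$. After a stride $d$, a bend with $\theta=\sqrt{d/M}$ spreads a batch over a range $\theta d$. Its cost in squared distance to the solution is proportional to $\theta^2$, and these costs sum to a constant along the journey. Waking the batch takes about $\sqrt{\theta d}$ rounds, which limits the average speed to about $(dM)^{1/4}$. FISTA has speed $\sqrt M$. Walls and reversals prevent the very long strides that would close this gap.

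## Convergence Analysis

We first state the properties of the construction. All proofs follow the conclusion.

**Lemma 4.** Every modification increases $P$ pointwise and leaves its germ at all earlier iterates unchanged. Suppose that
$$\sum_{\text{groups }G}\theta_G^2|G|+\sum_{\text{walls}}|A|\le\tfrac{17}4n.\tag{9}$$
Then Assumption 1 holds with the constants in (2), $\min P=-3nM$, and $Q(0)\le3nM$.

**Lemma 15** is not needed for the remaining statements, which use only the definitions above.

**Lemma 5.** The wall on $A$ increases $P(x')$ by at least $\|\delta_A\|^2/4$.

**Lemma 6.** Suppose that (9) holds.

(a) In one round, the record of a live coordinate grows by at most $d_i+p_i+2$.

(b) If $Q(x_t)<nM$ for some $t\le T$, then $V(y_t)>2M$ and all records exceed $2M$ after round $t$. If also at most $n/10$ coordinates have been retired, then the strides made by the remaining coordinates while $r_i\le2M$ sum to at least $nM/2$.

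(c) In one round, at most $1+n\sqrt{2/M}$ coordinates receive positive weight for the first time.

**Lemma 7.** If $z\ge1$ groups of one batch wake in the same round, their members have total weight at least $m(z-1)^2/2$.

**Lemma 8.** Let $\mathcal B$ be a family of batches created during an interval $I$ of rounds, with values $\omega_\beta\ge0$. A member $i$ of a sleeping group of $\beta\in\mathcal B$ inherits $\omega_i=\omega_\beta$ and $k_i=k_\beta$. Suppose that, just before each answer in $I$, these sleeping coordinates satisfy $\sum_i\omega_i^2/k_i\le nS$. Then
$$\sum_{\beta\in\mathcal B}\omega_\beta|\beta|\le7n|I|\sqrt S+2\sum_{i\text{ asleep after }I}\omega_i.\tag{10}$$
In particular, consider bends created during $I$ with $d\le h$ and $\theta=\sqrt{d/M}$. The strides of their members sum to at most
$$10n|I|(hM)^{1/4}+2nh.\tag{11}$$

We now state the main theorems. They hold for all $L,R>0$ and $\lambda\ge0$, and $c>0$ denotes an absolute constant.

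**Theorem 9.** For every $T\ge1$ and every aligned backtracking algorithm, there is a problem satisfying Assumption 1 on which
$$Q(x_T)\ge c\,\frac{LR^2}{T^{5/3}}.$$
In particular, OWL-QN needs $\Omega((LR^2/\epsilon)^{3/5})$ objective evaluations in the worst case to reach error $\epsilon$, for every deterministic rule that computes $H_t$ from the past.

**Theorem 10.** Let $\alpha>5/3$ and $C_0>0$. No aligned algorithm satisfies
$$Q(x_t)\le C_0\,\frac{LR^2}{t^\alpha}\qquad\text{for all }t\ge1$$
on all problems satisfying Assumption 1.

**Theorem 11.** For every sufficiently large $T$ and every aligned algorithm, which may depend on $T$, there is a problem satisfying Assumption 1 on which
$$\min_{t\le T}Q(x_t)\ge c\,\frac{LR^2(\log T)^{2/5}}{T^2}.$$

**Remark 3.** On the same class, FISTA satisfies $Q(x_t)\le2LR^2/(t+1)^2$ for every $t\ge1$, using one gradient per iteration (Beck and Teboulle 2009, Theorem 4.4).

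## Conclusion

No deterministic aligned algorithm attains the optimal rate for smooth convex losses, with or without $L_1$ regularization. The loss is polynomial under monotone backtracking and for guarantees that hold at every iteration.

For unrestricted algorithms with a known horizon we prove only a logarithmic loss, and we do not claim that the exponents are sharp. Our instances have dimension $\exp(O(T\log T))$, are not strongly convex, and rely on partial derivatives that vanish exactly. Strongly convex losses, internally randomized algorithms, and line searches that use the values at rejected points are not covered.

**Proof of Lemma 4.**
A gate lowers a score and a wall adds a nonnegative term. Hence $\Phi$, $f$ and $P$ can only increase. In particular, a rejected trial remains rejected.

By (1) and (3), an unused auxiliary coordinate is zero at every earlier $x_t$ and $y_t$. Also $\xi_i(y_t)<r_i$ for every earlier round $t$. By (6), a new gate is the identity near $y_t$. A new wall is strictly negative there. So $\Phi$ is unchanged near $y_t$. The proximal map is continuous and the proximal problem is convex, so $f$ is unchanged near $x_t$. The final function therefore reproduces the entire run.

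Define $x_\star\ge0$ as follows. Set every position to $3M$. Set $w=3M\theta\sqrt m$ for each group and $w=3M\sqrt{|A|}$ for each wall. Set the unused coordinates to zero.

By (6) we have $\ell_i(0)>0$, so $\ell_i(3M)+3M\theta\ge3M$. Every gate thus returns $3M$ at $x_\star$. Every wall is nonpositive there by the Cauchy-Schwarz inequality. Hence $\Phi(x_\star)=-3nM$, which is a lower bound for $\Phi$, $f$ and $P$ everywhere. It follows that $P(x_\star)=-3nM=\min P$. By (9),
$$\|x_\star\|^2\le9M^2\big(n+\tfrac{17}4n\big)\le49nM^2.$$
Finally, $P(0)\le\Phi(0)=0$ for the initial function, and $P(0)$ never changes. $\square$

**Proof of Lemma 5.**
The proximal objective is $1$-strongly convex, so
$$\Phi(y)+\tfrac12\|y-x'\|^2\ge f(x')+\tfrac12\|y-y'\|^2.$$
Add $\max\{0,q(y)\}\ge q(y)$ and minimize over $y$. The increase of $f(x')$ is at least
$$q(y')-\tfrac12\|\nabla q\|^2=\tfrac12\|\delta_A\|^2-\tfrac14\|\delta_A\|^2.\qquad\square$$

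**Proof of Lemma 6.**
(a) By (8),
$$\lfloor\xi_i(y_t)\rfloor+1\le\lfloor\xi_i(x_t)\rfloor+p_i+2\le r_i+d_i+p_i+2.$$

(b) We have $-nV(y_t)\le\Phi(y_t)\le f(x_t)\le P(x_t)<-2nM$. Thus $\xi_i(y_t)\ge V(y_t)>2M$ for every $i$. Initial records are at most $M$. By (a) and (4), the stated strides sum to at least $0.9nM-3n(T+1)\ge nM/2$.

(c) Such a coordinate has never moved and has no gate or wall. Hence $V(y_t)=b_i+p_i$. If there are $z$ of them, their weights are positive and differ pairwise by at least $M/n$. Therefore $(M/n)\,z(z-1)/2\le n$. $\square$

**Proof of Lemma 7.**
Write $x,y$ for the iterate and its proximal point in this round. The members of the waking groups are still at the positions where they were gated, and their auxiliary coordinates are zero at $x$. They occur in no wall, and (5) is their innermost gate. They share all earlier groups, so
$$s_i(y)=\sigma(u_i(y))$$
for one strictly increasing function $\sigma$, whose affine pieces have slopes in $(0,1]$.

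Let $G_j$ be a waking group, $w$ its auxiliary coordinate, and $\bar p_j$ the average weight of its members. Each affine piece of $s_i$ has a coefficient in $[-1,1]$ on $x_i$ and in $[0,1/\sqrt m]$ on $w$. Hence
$$|\xi_i(y)-\xi_i(x)|\le p_i,\qquad0\le w(y)/\sqrt m\le\bar p_j.$$
Together with (7), this gives
$$u_i(y)\le v+2j+1+p_i+\bar p_j\qquad(i\in G_j).\tag{12}$$

For a lower bound, consider the concave function $\varphi(\xi)=\min\{\xi,\ \ell_i(\xi)+w(y)/\sqrt m\}$. An active piece of $s_i$ must use an active branch of $\varphi$, because all outer slopes are positive. So $\xi_i(y)-\xi_i(x)$ is a nonnegative multiple of a supergradient of $\varphi$ at $\xi_i(y)$. Concavity and (7) give
$$u_i(y)=\varphi(\xi_i(y))\ge\varphi(\xi_i(x))\ge v+2j\qquad(i\in G_j).\tag{13}$$

Let $j_1<\dots<j_z$ index the waking groups. Choose $i^*\in G_{j_z}$ with $p_{i^*}>0$. By (4) and the strict monotonicity of $\sigma$, every member $i$ of a waking group satisfies $u_i(y)\ge u_{i^*}(y)$. Apply (12) to $i$ and (13) to $i^*$, and average over $i\in G_{j_l}$. This yields
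$$2\bar p_{j_l}\ge2(j_z-j_l)-1\ge2(z-l)-1.$$
Summing over $l<z$ and multiplying by $m/2$ proves the lemma. $\square$

**Proof of Lemma 8.**
Call a batch *open* if at least half of its groups are asleep. Fix a round, and let $\beta$ range over the batches of $\mathcal B$ that are open just before the answer. Sleeping groups are disjoint, so
$$\sum_\beta m_\beta\le n,\qquad\sum_\beta\omega_\beta^2m_\beta=\sum_\beta\frac{\omega_\beta^2|\beta|}{k_\beta}\le2nS.$$

Suppose that $z_\beta$ groups of $\beta$ wake, with total weight $W_\beta$. Then $\sum_\beta W_\beta\le n$, and Lemma 7 gives $m_\beta z_\beta\le m_\beta+\sqrt{2m_\beta W_\beta}$. By the Cauchy-Schwarz inequality,
$$\sum_\beta\omega_\beta m_\beta z_\beta\le\sqrt{2nS}\,\big(\sqrt n+\sqrt{2n}\big)\le3.5\,n\sqrt S.$$

If a batch is not open after $I$, more than half of its groups woke in rounds when it was open. Such batches contribute at most $7n|I|\sqrt S$ to the left side of (10). The remaining batches contribute at most the last term of (10).

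For (11), take $\omega=d$. Since $k\ge\theta d/2$, we have $\omega^2/k\le2\sqrt{dM}$. So $S=2\sqrt{hM}$ is admissible. $\square$

**Proof of Theorem 9.**
Let $M=\lceil CT^{5/3}\rceil$ for a large absolute constant $C$. Put
$$h=24000\,T,\qquad h_0=10^6T^2/M.$$

Given a proposal $(x',\tau)$, let $\Delta=\tau-P(x')$ for the current function. Among the live coordinates with positive stride, let $A$ consist of the $n/(100T)$ with the largest $\delta_i$, or all of them if there are fewer. The adversary acts as follows.

1. If $\Delta<0$, it rejects.
2. If $0\le\Delta<\|\delta_A\|^2/4$, it adds the wall on $A$ and rejects. This is consistent by Lemma 5.
3. Otherwise it retires $A$ and accepts. Before answering, it places bends with $\theta=\sqrt{d_i/M}$ on the live coordinates with $r_i\le2M$ and $h_0\le d_i\le h$.

We check that acceptance in case 3 is consistent. Let $\delta_*$ be the largest $\delta_i$ among live coordinates outside $A$ with positive stride, or $0$ if there are none. By the choice of $A$,
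$$n\delta_*^2\le400\,T\Delta.\tag{14}$$
If any bend is placed, then $\delta_*\ge h_0$. A bend lowers $s_i(y')$ by at most
$$\theta\delta_i\le\frac{\delta_*^{3/2}}{\sqrt M}\le\frac{\delta_*^2}{1000\,T}.$$
Evaluating the new proximal objective at $y'$ and using (14), we see that $P(x')$ increases by at most $0.4\Delta$. So the test passes, and the objective decreases by at least $\Delta/2$.

The record of a live coordinate grows by at least its stride. Its bent strides therefore sum to at most $3M$, and its values of $\theta^2$ sum to at most $3$. The sets $A$ have total size at most $n/100$. Hence (9) holds, and at most $n/50$ coordinates are retired.

By Lemma 4, the values of $\Delta$ in accepted rounds sum to at most $6nM$. Then (14) gives $\sum_t\delta_*^2\le2400\,TM$, where the sum is over accepted rounds.

Now consider the strides counted in Lemma 6(b).

- Those above $h$ sum to at most $n\sum_t\delta_*^2/h\le nM/10$.
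- Those below $h_0$ sum to at most $nTh_0\le10^6C^{-2}nM$.
- By (11), the rest sum to at most $10nT(hM)^{1/4}+2nh=O(C^{-3/4})\,nM$.

For large $C$ the total is below $nM/2$. Lemma 6(b) then forces $Q(x_T)\ge nM$, and (2) completes the proof. $\square$

**Proof of Theorem 10.**
Suppose that such an algorithm exists. We choose a large integer $\nu_0\ge3$, then a small $c_1>0$, and then a large $M$. Put
$$T=\lfloor c_1M^{3/5}\rfloor,\qquad I_\nu=[2^\nu,2^{\nu+1})\cap[1,T],\qquad h_\nu=2^{-2\nu/3}M.$$

The adversary retires every primary coordinate that moves before round $2^{\nu_0}$. By Lemma 6(c), there are at most $n/100$ of these when $M$ is large. During $I_\nu$ with $\nu\ge\nu_0$, it places bends with $\theta=\sqrt{d_i/M}$ on the live coordinates with $r_i\le2M$ and $0<d_i\le h_\nu$. As in the previous proof, $\sum_G\theta_G^2|G|\le3n$.

In every round $t\ge2^{\nu_0}$, the live strides must satisfy
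$$\sum_id_i^2\le\frac{4C_0R^2}{t^\alpha}=\frac{196\,C_0nM^2}{t^\alpha}.\tag{15}$$
Otherwise the adversary adds one wall on all live coordinates with positive stride and stops modifying the function. Condition (9) still holds. By Lemma 5, the resulting problem has $Q(x_t)>C_0R^2/t^\alpha$, contrary to the assumed guarantee.

By (15), the strides that exceed their bound $h_\nu$ sum to at most
$$\sum_{\nu\ge\nu_0}2^\nu\,\frac{196\,C_0nM^22^{-\nu\alpha}}{h_\nu}=196\,C_0nM\sum_{\nu\ge\nu_0}2^{\nu(5/3-\alpha)}.$$
By (11), the bent strides sum to at most
$$\sum_{\nu\ge\nu_0,\ 2^\nu\le T}\big(10n\sqrt M\,2^{5\nu/6}+2nh_\nu\big)\le\big(30c_1^{5/6}+6\cdot2^{-2\nu_0/3}\big)nM.$$

Since $\alpha>5/3$, we can make both bounds at most $nM/10$. Lemma 6(b) then gives $Q(x_T)\ge nM$. The assumed guarantee gives $Q(x_T)\le49C_0nM^2/T^\alpha$, which is below $nM$ for large $M$. This is a contradiction. $\square$

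**Proof of Theorem 11.**
Let
$$M=\big\lfloor T^2/(\log T)^{2/5}\big\rfloor,\qquad J=\log M,\qquad Z=M^{3/4}.$$
Then $T\le2J^{1/5}\sqrt M$ for large $T$. Define the *age* of coordinate $i$ as
$$\rho_i=r_i-\lfloor b_i\rfloor+Z.$$

The adversary uses no walls. It treats each live coordinate with $\rho_i\le M$ and $d_i>0$ as follows.

- If $d_i\ge J^2\rho_i$, it places a reversal of length $a=J^2\rho_i$.
- Otherwise it places a bend with $\theta^2=\omega/(4J)$, where $\omega=\log(1+d_i/\rho_i)$.

Every bend has $\omega\le\bar\omega:=\log(1+J^2)$. For one coordinate, these values sum to at most $\log((1+J^2)M/Z)\le J$. Each coordinate also receives at most one reversal. Hence its values of $\theta^2$ sum to at most $4+1/4$, and (9) holds.

Suppose that $Q(x_t)<nM$ for some $t\le T$, and consider the run up to that round. We derive a contradiction in four steps.

*Step 1: few coordinates can be young at once.* Just before an answer, let $\bar V$ be the largest earlier value of $V(y_{t'})$. Every gated coordinate has $b_i<\bar V$, because $V=b_i+p_i$ when it first received positive weight. The $b_i$ have spacing $M/n$, so
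$$\sum_{i:\,b_i<\bar V}\frac1{\bar V-b_i+Z-1}\le\frac1{Z-1}+\frac nM\log\Big(1+\frac M{Z-1}\Big)\le\frac{nJ}M.\tag{16}$$

*Step 2: reversals are rare.* Consider a sleeping member of a reversal, and let $r,\rho$ be its record and age at creation. While it sleeps, its position and auxiliary coordinate are the same at $y_{t'}$ as at $x_{t'}$. Therefore
$$V(y_{t'})\le r-a/2\le r-\rho<b_i.$$
So $\bar V$ has not changed since the reversal was created. At that time $\bar V<r$, which gives $\rho\ge\bar V-b_i+Z$.

We have $k\ge J^2\rho/4$. By (16), Lemma 8 applies to the reversals with all values equal to $1$ and $S=4/(JM)$. None is asleep at the end, because $V(y_t)>2M$ by Lemma 6(b). The number of reversed coordinates is thus at most
$$\frac{14nT}{\sqrt{JM}}\le28nJ^{-3/10}.$$
For large $T$, at least $0.9n$ coordinates remain live.

*Step 3: bends give little progress.* Consider a sleeping member of a bend, with $r,d,\rho$ taken at creation. Before creation we had $V<r$. While it sleeps we have $V\le\xi_i<r+d+1$. Hence
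$$\rho+d\ge\bar V-b_i+Z-1.$$
Also,
$$d=(\rho+d)(1-e^{-\omega})\ge(\rho+d)\frac{\omega}{1+\omega}.$$
It follows that
$$\frac{\omega^2}k\le\frac{2\omega^2}{\theta d}\le\frac{4\sqrt J\,(1+\bar\omega)^{3/2}}{\bar V-b_i+Z-1}.$$

By (16), Lemma 8 applies to the bends with $S=4(1+\bar\omega)^{3/2}J^{3/2}/M$. The sum of $\omega$ over all bent strides is therefore at most
$$7nT\sqrt S+2n\bar\omega=O\big(nJ^{19/20}(\log J)^{3/4}\big)=o(nJ).\tag{17}$$

*Step 4: more progress is required.* By Lemma 6(b), the age of every remaining live coordinate has grown from $Z+1$ to more than $M$. While $\rho_i\le M$, Lemma 6(a) shows that $\log\rho_i$ grows by at most $\omega+(p_i+2)/Z$ per round, where $\omega=0$ for a zero stride. Hence the sum in (17) is at least
$$0.9\,n\log\frac M{Z+1}-\frac{3n(T+1)}Z\ge\frac{nJ}5$$
for large $T$. This contradicts (17).

Thus $Q(x_t)\ge nM$ for every $t\le T$, and (2) proves the theorem. $\square$

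## References

Altschuler, J., and Parrilo, P. 2025. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*.

Andrew, G., and Gao, J. 2007. Scalable training of $L_1$-regularized log-linear models. *ICML*.

Beck, A., and Teboulle, M. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*.

Bok, J., and Altschuler, J. 2025. Accelerating proximal gradient descent via silver stepsizes. *COLT*.

Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Mathematical Programming*.

Duchi, J.; Hazan, E.; and Singer, Y. 2011. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.

Gong, P., and Ye, J. 2015. A modified orthant-wise limited memory quasi-Newton method with convergence analysis. *ICML*.

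Guzmán, C., and Nemirovski, A. 2015. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*.

Jung, M.; Cho, H.; and Yun, C. 2026. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.

Liang, K.; Chen, L.; Liu, B.; and Liu, Q. 2024. Cautious optimizers: Improving training with one line of code. arXiv:2411.16085.

Ma, J., and Chen, Y. 2026. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

Nemirovski, A., and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Wangni, J. 2017. Training $L_1$-regularized models with orthant-wise passive descent algorithms. arXiv:1704.07987.

Ye, Y., and Liu, K. 2026. Improved gradient descent lower bounds beyond Nesterov. arXiv:2609.02855.
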